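# Task Complexity of Pre-Training Quantum Embeddings: An Exponential Separation from Classical Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pre-training selects, from a given family, an embedding that works well on source tasks, in the hope that it will also serve an unseen task. This paper determines how many source tasks are needed, in the worst case over families whose mutual information between input and embedding is at most $I$. The tasks are binary, are drawn i.i.d., and share one input distribution. For small excess risk $\epsilon$ and $I\ge\ln(1/\epsilon)$, the answer is $\Theta(I/\epsilon^2)$ for classical embeddings and $\exp(\Theta(I/\epsilon))$ for quantum embeddings. The upper bounds do not depend on the circuit or on the dimension. The lower bounds hold for every rule that selects a member of the family. The quantum lower bound uses mixed states of large dimension; for pure states on $q$ qubits, we prove a lower bound superpolynomial in $q$. The exponential cost disappears if a factor of two in the risk is tolerated. When input distributions may differ by a bounded factor, quantum pre-training can instead fail almost completely, even after exponentially many tasks.

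## I. Introduction

A quantum classifier for classical data has two parts. An embedding turns the input $x$ into a state $\rho_\theta(x)$, and a measurement turns the state into a label. One would like to train the embedding once, on source tasks, and reuse it for tasks that arrive later.

Reference [2] showed that a Rényi mutual information (MI) between input and embedding bounds the number of examples needed to learn the measurement. Jose and Simeone [1] extended this analysis to an embedding pre-trained on one source task. Their bound contains a dissimilarity term, which can be taken to be twice the largest difference between the optimal source and target risks over the family of embeddings. No amount of data from the two tasks reduces this term.

The natural remedy is to pre-train on many tasks. In this paper, we ask whether limited MI then guarantees transfer to an unseen task, and how many source tasks this takes. We draw the tasks independently from an unknown environment, as in [3], and place no restriction on the family of embeddings other than a bound $I$ on the MI.

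Our main result, Theorem IV.2, concerns tasks with a common input distribution. For small $\epsilon$ and $I\ge\ln(1/\epsilon)$, the worst-case number of source tasks needed to select an $\epsilon$-optimal member of the family is

$$
\Theta(I/\epsilon^2)\ \text{ for classical embeddings},\qquad \exp(\Theta(I/\epsilon))\ \text{ for quantum embeddings}.
$$

Limited information therefore guarantees transfer, but a quantum embedding can overfit exponentially more *tasks* than a classical one. The effect persists with unlimited data per task. Three further results describe its extent.

- **A factor of two.** With a common input distribution, $O(I/\epsilon^2)$ tasks ensure that source risk $r$ gives expected target risk at most $2r(1-r)+\epsilon$. At $r=\sin^2(\pi/8)$, beating $2r(1-r)$ by any fixed amount can take $\Omega(e^I)$ tasks.
- **Covariate shift.** If input distributions may differ by a sufficiently large constant factor, the source risk can be near $0$ and the target risk near $1/2$ after $e^{\Omega(I)}$ tasks. Classical embeddings still need only $O(I)$ tasks at constant accuracy.
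- **Pure states.** Pure-state families on $q$ qubits can need $q^{\Omega(\ln q/\ln\ln q)}$ tasks at constant accuracy, and $2^{\Omega(q)}$ tasks at accuracy $q^{-4}$.

Earlier bounds on the number of tasks use the complexity of the family [3], [4], a diversity assumption [5], or the information between the training data and the learned parameter [6], [7]. Standard bounds for quantum circuits count trainable gates [8]. We know of no earlier characterization in terms of the information between input and embedding.

Several of our tools have precedents. The map $r\mapsto2r(1-r)$ is the known guarantee of the pretty good measurement [9], used for one-way communication in [10]. Polynomial approximations of the trace norm appear in trace distance estimation [11]; we prove a weighted, dimension-free version. Our main example is in the spirit of [12], where noncommutative correlations of order four and higher lack the regularity of classical ones. The pure-state examples adapt the private information retrieval (PIR) scheme of Dvir and Gopi [13] and an interpolation device of Cook and Mertz [14]. Both are used without clean workspace, as in catalytic computation [15].

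Sec. II sets up the problem. Sec. III gives the upper bounds, and Sec. IV gives the lower bounds and the main theorem. Sec. V presents the basic example and the limits of the results.

## II. Problem Formulation

Information is measured in nats. The letter $C$ denotes an absolute constant that may change from line to line. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Frobenius norms, and $\mathbb 1$ for the identity.

### A. Risk and Information of an Embedding

Inputs take values in a finite set with a reference distribution $p(x)>0$. A *task* $\tau$ is a distribution $p^\tau(y,x)$ of a label $y\in\{\pm1\}$ and an input. We assume that

$$p^\tau(x)\le\Lambda\,p(x)\quad\text{for all }x.$$

The case $\Lambda=1$ means that all tasks share the input distribution $p$. Some overlap is necessary: if every task sits on a single input, pre-training becomes ordinary supervised learning of the family [4]. Define

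$$\nu^\tau(x)=\frac{p^\tau(1,x)-p^\tau(-1,x)}{p(x)}\in[-\Lambda,\Lambda].$$

An *embedding* maps $x$ to a finite-dimensional density matrix $\rho_\theta(x)$. By Helstrom's theorem [16], the smallest probability of error of a measurement on task $\tau$ is

$$
\mathcal R^\tau_\theta=\tfrac12\left(1-\|A^\tau_\theta\|_1\right),\qquad A^\tau_\theta=\mathbb E_p[\nu^\tau(x)\rho_\theta(x)].\tag{1}
$$

The MI between input and embedding is the Holevo quantity

$$I_\theta=\mathbb E_p\,D(\rho_\theta(x)\Vert\sigma_\theta),\qquad \sigma_\theta=\mathbb E_p[\rho_\theta(x)].$$

It is at most the Rényi MI used in [1], [2], and at most $q\ln2$ on $q$ qubits. An embedding is *classical* if its states commute, so that it is a randomized encoder with a classical output.

### B. Pre-Training on Many Source Tasks

Fix a finite family $\{\rho_\theta\}_{\theta\in\Theta}$. Only Corollary III.1 depends on its size. Source tasks $\tau_1,\dots,\tau_K$ and a target task $\tau$ are drawn i.i.d. from an unknown distribution, called the *environment*. The source and target risks are

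$$
\mathcal R^{\mathcal S}_\theta=\frac1K\sum_{k=1}^K\mathcal R^{\tau_k}_\theta,\qquad \mathcal R^{\mathcal T}_\theta=\mathbb E_\tau[\mathcal R^\tau_\theta].
$$

A *pre-training rule* knows $p$, the family, and the exact distributions of the source tasks. It returns $\hat\theta\in\Theta$, possibly at random. Its *transfer excess risk* is

$$\Delta_K=\mathbb E[\mathcal R^{\mathcal T}_{\hat\theta}]-\min_\theta\mathcal R^{\mathcal T}_\theta .$$

The rule of [1] minimizes the source risk. Since $\mathbb E\min_\theta\mathcal R^{\mathcal S}_\theta\le\min_\theta\mathcal R^{\mathcal T}_\theta$, it satisfies

$$\Delta_K\le G_K:=\mathbb E\max_\theta\left(\mathcal R^{\mathcal T}_\theta-\mathcal R^{\mathcal S}_\theta\right).\tag{2}$$

**Definition II.1 (Task complexity).** $K_{\rm Q}(I,\epsilon)$ is the smallest $K$ with the following property. For every $p$ and every family with $\max_\theta I_\theta\le I$, some rule has $\Delta_K\le\epsilon$ in all environments with $\Lambda=1$. The number $K_{\rm C}(I,\epsilon)$ is defined in the same way for families of classical embeddings.

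## III. On the Similarity of Sampled and Unseen Tasks

Throughout this section, $\max_\theta I_\theta\le I$.

### A. Classical Embeddings

The classical baseline follows from an argument of the kind used for Bayesian mixtures in [17].

**Theorem III.1.** For every family of classical embeddings, $G_K\le\Lambda\sqrt{2I/K}$.

*Proof:* See Appendix A.

### B. Quantum Embeddings

The classical proof conditions on the output of the encoder, which is impossible for noncommuting states. We replace that step by an approximation theorem for the trace norm.

**Lemma III.1.** Let $H_1,\dots,H_m$ be Hermitian matrices, and let $w_1,\dots,w_m,\ell>0$. Let $\mathcal V$ be the real span of the monomials $\prod_{i\in E}y_i$ with $\sum_{i\in E}w_i\le\ell$. There is $P\in\mathcal V$ such that, for all $y\in\{\pm1\}^m$,

$$
\Big|P(y)-\big\|\textstyle\sum_i y_iH_i\big\|_1\Big|\le\dfrac C\ell\displaystyle\sum_i w_i\|H_i\|_1 .
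$$

*Proof:* See Appendix B.

The weights let us charge each part of an embedding for the information that it carries. This gives a bound on the trace dissimilarity of [1], which here equals $2\max_\theta|\mathcal R^{\mathcal T}_\theta-\mathcal R^{\mathcal S}_\theta|$.

**Theorem III.2.** For every family of quantum embeddings and every $K\ge e^6$,

$$
\mathbb E\max_\theta\left|\mathcal R^{\mathcal T}_\theta-\mathcal R^{\mathcal S}_\theta\right|\le C\Lambda\,\frac{I+\ln\ln K}{\ln K}.
$$

*Proof:* See Appendix C.

### C. Relaxed Guarantees and Finite Data

A number of tasks linear in $I$ suffices if we accept a larger risk, or if several copies of the embedded state are available at test time.

**Theorem III.3.** The following hold for every family of quantum embeddings.

(a) If $\Lambda=1$, then
$$\mathbb E\max_\theta\left[\mathcal R^{\mathcal T}_\theta-2\mathcal R^{\mathcal S}_\theta(1-\mathcal R^{\mathcal S}_\theta)\right]\le\sqrt{I/(2K)}.$$

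(b) If $\mathcal R^{\mathcal T,n}_\theta$ is the target risk of the embedding $\rho_\theta(x)^{\otimes n}$, then
$$\mathbb E\max_\theta\left[\mathcal R^{\mathcal T,n}_\theta-\mathcal R^{\mathcal S}_\theta\right]\le\Lambda\left(n^{-1/4}+\sqrt{2nI/K}\right).$$

*Proof:* See Appendix D.

Now suppose that each source task supplies $N^{\mathcal S}$ examples and the target task supplies $N^{\mathcal T}$. As in [1], choose $\theta$ by minimizing the average empirical Helstrom risk on the source data. Then use the empirical Helstrom measurement of the target data.

**Corollary III.1.** Let $\Lambda=1$, and let $B=\max_\theta\big(\mathrm{Tr}\sqrt{\mathbb E_p[\rho_\theta(x)^2]}\big)^2$ be the exponential of the largest Rényi MI. The expected risk of this classifier exceeds $\min_\theta\mathcal R^{\mathcal T}_\theta$ by at most

$$
G_K+\sqrt{\frac{\ln|\Theta|}{2KN^{\mathcal S}}}+\frac12\sqrt{\frac B{N^{\mathcal S}}}+\sqrt{\frac B{N^{\mathcal T}}}.
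$$

*Proof:* See Appendix D.

The size of the family can thus be paid for with more examples per task.

## IV. An Information-Theoretic Characterization of the Task Complexity

### A. Embeddings That Memorize Tasks

**Definition IV.1.** Let $r_0<r_1$. Embeddings $\rho_\theta$, indexed by the subsets $\theta$ of a set of $L$ tasks, *$(r_0,r_1)$-shatter* these tasks if $\mathcal R^t_\theta=r_0$ for $t\in\theta$ and $\mathcal R^t_\theta=r_1$ for $t\notin\theta$.

**Lemma IV.1.** Suppose that $L\ge K$ tasks are $(r_0,r_1)$-shattered. There is a subfamily such that, for every pre-training rule on it, some environment has $\min_\theta\mathcal R^{\mathcal S}_\theta=\min_\theta\mathcal R^{\mathcal T}_\theta=r_0$ and

$$\Delta_K\ge(r_1-r_0)\left(1-3\sqrt{K/L}\right).$$

*Proof:* See Appendix E.

Our constructions use the following *ring embedding*. Let $k$ be a positive multiple of $4$, let $\mathcal H$ have dimension $d$, and let $\Xi$ be a finite set. For each $j\in\mathbb Z_k$, take a unitary $V_j$ and a projective measurement $\{\Pi_{j,\xi}\}_{\xi\in\Xi}$ on $\mathcal H$ whose projectors have equal rank. The input $x=(j,\xi,s)$ is uniform on $\mathbb Z_k\times\Xi\times\{\pm1\}$. It is embedded in $\mathbb C^k\otimes\mathcal H$ as

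$$
\rho(x)=\frac{|\Xi|}{d}\,J_{j,s}\Pi_{j,\xi}J_{j,s}^\dagger,\qquad
J_{j,s}=\frac{|j\rangle\otimes\mathbb 1+s\,|j+1\rangle\otimes V_j}{\sqrt2}.\tag{3}
$$

The states are pure if the projectors have rank one. For a task with label $y=s\,g(j,\xi)$, where $g$ takes values in $\{\pm1\}$, put

$$U_j=\sum_\xi g(j,\xi)\Pi_{j,\xi},\qquad W=V_{k-1}U_{k-1}\cdots V_1U_1V_0U_0.$$

**Lemma IV.2.** The embedding (3) has MI $\ln(k|\Xi|)$. If a fraction $\beta$ of the eigenvalues of $W$ equal $-1$ and the others equal $1$, its risk on this task is

$$\frac12-\frac1k\cot\frac\pi k-\frac\beta k\tan\frac\pi{2k}.$$

*Proof:* See Appendix E.

For $k=4$, the risk is $1/4$ when $W=\mathbb 1$. When $W=-\mathbb 1$, it is

$$r_*=\sin^2(\pi/8)\approx0.146.$$

**Theorem IV.1.** In (a) and (b), $L$ is any power of two. In (a), (c) and (d), $\Lambda=1$.

(a) Embeddings with MI $\ln(4L)$ can $(r_*,1/4)$-shatter $L$ tasks.

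(b) For every $\delta\in(0,1/4)$, there is $v=O(\ln(1/\delta))$ such that embeddings with MI $v\ln(4L)$ can shatter $L$ tasks with $\Lambda=2^v$, $r_0\le\delta$ and $r_1\ge1/2-\delta$.

(c) For every fixed $\delta>0$ and all large $q$, pure-state embeddings on $q$ qubits can shatter $q^{\Omega(\ln q/\ln\ln q)}$ tasks with $r_0\le r_*+\delta$ and $r_1=1/4$.

(d) For infinitely many $q$, pure-state embeddings on $q$ qubits can shatter at least $2^{q/3}$ tasks with $r_1-r_0\ge6q^{-4}$.

*Proof:* Part (a) is proved in Sec. V, and the others in Appendix F.

Since $2r_*(1-r_*)=1/4$, part (a) and Lemma IV.1 show that Theorem III.3(a) is sharp at $r_*$ as long as $K=o(e^I)$. Part (b) shows that no guarantee with a fixed multiplicative factor and polynomially many tasks holds for all constant $\Lambda$.

### B. The Task Complexity

**Theorem IV.2.** There are absolute constants $c,C,\epsilon_0>0$ such that, for all $0<\epsilon\le\epsilon_0$ and $I\ge\ln(1/\epsilon)$,

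$$
\frac{cI}{\epsilon^2}\le K_{\rm C}(I,\epsilon)\le\frac{CI}{\epsilon^2},\qquad e^{cI/\epsilon}\le K_{\rm Q}(I,\epsilon)\le e^{CI/\epsilon}.
$$

Minimizing the source risk achieves both upper bounds.

*Proof:* See Appendix G.

## V. Example and Discussion

We now prove Theorem IV.1(a). Let $L=2^m$, $k=4$ and $\Xi=\mathbb F_2^m$. An input $(j,\xi,s)$ consists of $m+3$ uniform bits. The task $t\in\mathbb F_2^m$ is the parity

$$y=s\,(-1)^{\langle t,\xi\rangle}.$$

Let $\mathcal H$ consist of one qubit for each site $z\in\mathbb F_2^m$, together with a register with basis $\{|z\rangle\}_{z\in\mathbb F_2^m}$. The translation $T_t$ moves the qubit at each site $z$ to site $z+t$, and maps $|z\rangle$ to $|z+t\rangle$ in the register. This is a representation of $\mathbb F_2^m$ with $\mathrm{Tr}\,T_t=0$ for $t\ne0$. Hence

$$T_t=\sum_\xi(-1)^{\langle t,\xi\rangle}\Pi_\xi$$

for orthogonal projectors $\Pi_\xi$ of equal rank. Use these projectors for every $j$, so that $U_j=T_t$.

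Given $\theta\subseteq\mathbb F_2^m$, let $Z_\theta$ be the product of the Pauli $Z$ operators at the sites in $\theta$. Let $X_0$ be the Pauli $X$ operator at site $0$. Set $V_0=V_2=Z_\theta$ and $V_1=V_3=X_0$. Then

$$
W=(X_0T_tZ_\theta T_t)^2=(X_0Z_{\theta+t})^2=\begin{cases}-\mathbb 1,&t\in\theta,\\ \phantom{-}\mathbb 1,&t\notin\theta.\end{cases}
$$

Lemma IV.2 completes the proof. ∎

This embedding keeps $m+2$ bits of information about its input, yet it favors an arbitrary subset of $2^m$ tasks. The subset is invisible in the Frobenius norm of $A^t_\theta$, which is the same for all tasks. It first shows in the fourth moment of the spectrum, to which the trace norm in (1) is sensitive. The two risks are those of the quantum and classical two-into-one random access codes [18].

The results have three limits.

First, the lower bounds concern selection from a given family, as in [1]. They do not rule out a better embedding outside the family, and Theorem III.3(b) shows that extra copies remove the exponential cost.

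Second, the example uses mixed states on $\Theta(L)$ qubits. For $q$ qubits and small constant $\epsilon$, we only place the task complexity between $q^{\Omega(\ln q/\ln\ln q)}$ and $2^{O(q)}$. Much shorter PIR schemes have recently been announced [19] and might narrow this gap. Our construction uses the structure of [13], and we have not extended it to them.

Third, we have not shown that $2r(1-r)$ is sharp for every $r$.

## Appendix A: Proof of Theorem III.1

Let $z$ be the output of a classical embedding, and let $p_z$ be the posterior of $x\sim p$ given $z$. Then

$$\|A^\tau_\theta\|_1=\mathbb E_z|\mathbb E_{p_z}\nu^\tau|,\qquad I_\theta=\mathbb E_zD(p_z\Vert p).$$

Let $\varepsilon_k$ be independent uniform signs. Symmetrization gives, for every $\lambda>0$,

$$
G_K\le\mathbb E\max_\theta\frac1K\sum_k\varepsilon_k\|A_\theta^{\tau_k}\|_1
\le\frac I\lambda+\mathbb E\sup_{p'}\Big[\frac1K\sum_k\varepsilon_k|\mathbb E_{p'}\nu^{\tau_k}|-\frac{D(p'\Vert p)}\lambda\Big].
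$$

The contraction principle, which allows an additive offset [17], removes the absolute values. By the Donsker–Varadhan formula and Jensen's inequality, the last expectation is then at most

$$
\frac1\lambda\ln\mathbb E\,\mathbb E_p\exp\Big(\frac\lambda K\sum_k\varepsilon_k\nu^{\tau_k}(x)\Big)\le\frac{\lambda\Lambda^2}{2K}.
$$

Optimizing $\lambda$ proves the theorem. ∎

## Appendix B: Proof of Lemma III.1

Discarding a term with $w_i>\ell/6$ costs at most $\|H_i\|_1\le6w_i\|H_i\|_1/\ell$. We may therefore assume that all $w_i\le\ell/6$. Write $H(y)=\sum_iy_iH_i$.

### A. A Holomorphic Extension

Call a matrix $S$ *accretive* if $S+S^\dagger\ge0$. For such $S$ and $s>0$, the matrix $s(s+S)^{-1}$ exists and is a contraction. Define

$$g_s(S)=\mathrm{Tr}\left[\mathbb 1-s(s+S)^{-1}\right].$$

An eigenvalue $a$ of a Hermitian matrix $H$ contributes $a^2/(s^2+a^2)$ to $\mathrm{Re}\,g_s(\mathrm iH)$. Hence

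$$\|H\|_1=\frac2\pi\int_0^\infty\mathrm{Re}\,g_s(\mathrm iH)\,ds.\tag{4}$$

Consider the polynomial

$$\psi(u)=1-u^2+\tfrac{\mathrm i}2(3u-u^3).$$

It satisfies $\psi(\pm1)=\pm\mathrm i$ and $\mathrm{Re}\,\psi(e^{\mathrm i\phi})=2\sin^2\phi\,(1-\sin\phi)\ge0$. On the closed unit disc we therefore have $\mathrm{Re}\,\psi\ge0$, and also $|\psi'|\le5$.

Split $H_i=H_i^+-H_i^-$ into positive and negative parts, and set

$$S(u)=\sum_i\left[\psi(u_i)H_i^++\psi(-u_i)H_i^-\right].$$

Then $S(u)$ is accretive on the closed unit polydisc, and $S(y)=\mathrm iH(y)$ for $y\in\{\pm1\}^m$.

### B. The Polynomial

Fix a real, even Schwartz function $\kappa$ whose transform $\hat\kappa(\omega)=\int\kappa(v)e^{\mathrm i\omega v}dv$ equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Given $y$, let

$$S_v=S\big((y_ie^{\mathrm ivw_i/\ell})_i\big),\qquad P_s(y)=\mathrm{Re}\int\kappa(v)\,g_s(S_v)\,dv.$$

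The function $u\mapsto g_s(S(u))$ is holomorphic near the closed polydisc, so its power series converges absolutely there. The integral turns $u^\alpha$ into $y^\alpha\hat\kappa(\sum_i\alpha_iw_i/\ell)$. Since $y_i^2=1$, it follows that $P_s\in\mathcal V$.

### C. The Error

Let $E_v=S_v-S_0$ and $\Gamma=\sum_i(w_i/\ell)|H_i|$. The matrix $E_v$ has three properties:

- It is accretive, because $S_0$ is anti-Hermitian.
- It satisfies $\int\kappa(v)E_v\,dv=0$, because $\psi$ is cubic and $3w_i/\ell\le1/2$.
- Its Hermitian real and imaginary parts lie between $-5|v|\Gamma$ and $5|v|\Gamma$.

Let $Q_s$ project onto the eigenvalues of $\Gamma$ that are at most $s$, and let $d_s$ count the other eigenvalues. The compression $F_v=Q_sE_vQ_s$ is accretive and also integrates to zero against $\kappa$. If $-Y\le X\le Y$, then $\mathrm{Tr}[(Y-X)(Y+X)]\ge0$, so $\|X\|_2\le\|Y\|_2$. It follows that

$$\|F_v\|_2^2\le50v^2\,\mathrm{Tr}(\Gamma^2Q_s).$$

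The matrix $E_v-F_v$ has rank at most $2d_s$. So does the difference of the contractions $s(s+S_v)^{-1}$ and $s(s+S_0+F_v)^{-1}$. Thus

$$|g_s(S_v)-g_s(S_0+F_v)|\le4d_s.$$

With $R=(s+S_0)^{-1}$ and $R'=(s+S_0+F_v)^{-1}$, the resolvent identity gives

$$g_s(S_0+F_v)-g_s(S_0)=s\,\mathrm{Tr}(RF_vR)-s\,\mathrm{Tr}(RF_vR'F_vR).$$

The first term integrates to zero against $\kappa$. The second has modulus at most $\|F_v\|_2^2/s^2$. Since $\int\kappa=1$, we obtain

$$|P_s(y)-\mathrm{Re}\,g_s(\mathrm iH(y))|\le C\left[d_s+s^{-2}\,\mathrm{Tr}(\Gamma^2Q_s)\right].$$

Each eigenvalue $\lambda$ of $\Gamma$ contributes $2\lambda$ to the integral of the bracket over $s>0$. By (4), the integral $P=\frac2\pi\int_0^\infty P_s\,ds$ converges and is within $C\,\mathrm{Tr}\,\Gamma$ of $\|H(y)\|_1$. It belongs to $\mathcal V$, since $\mathcal V$ is finite-dimensional. ∎

## Appendix C: Proof of Theorem III.2

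### A. Splitting an Embedding by Information Level

Fix $\theta$, omit it from the notation, and restrict to the support of $\sigma=\sum_bs_b|b\rangle\langle b|$. Define the Hilbert space norm

$$\|Y\|_\sigma^2=\sum_{b,b'}\frac{|Y_{bb'}|^2}{\max(s_b,s_{b'})}.$$

Every contraction $M$ satisfies $\sum_{b,b'}|M_{bb'}|^2(s_b+s_{b'})\le2$. The Cauchy–Schwarz inequality then gives

$$\|Y\|_1\le\sqrt2\,\|Y\|_\sigma.\tag{5}$$

Write $\rho(x)=\sum_ar_a|a\rangle\langle a|$. Following [20], draw $x\sim p$, then draw $(a,b)$ with probability $r_a|\langle a|b\rangle|^2$, and put $\imath=\ln(r_a/s_b)$. Then $\mathbb E\,\imath=I_\theta$ and $\mathbb Ee^{-\imath}\le1$. The tail $\mu(t)=\Pr[\imath>t]$ therefore satisfies

$$\int_0^\infty\mu(t)\,dt\le I+1.\tag{6}$$

Define a Hermitian truncation of $\rho(x)$ by

$$\langle b|\rho^{[t]}(x)|b'\rangle=\sum_{a:\ r_a\le e^t\max(s_b,s_{b'})}r_a\langle b|a\rangle\langle a|b'\rangle .$$

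If $Q_a$ projects onto the eigenvalues of $\sigma$ below $e^{-t}r_a$, then

$$\rho(x)-\rho^{[t]}(x)=\sum_ar_aQ_a|a\rangle\langle a|Q_a.$$

This matrix is positive and has trace $\Pr[\imath>t\mid x]$. Restricting by symmetry to $s_{b'}\le s_b$, and then extending the sum to all $b'$, we also get

$$\|\rho^{[t]}(x)\|_\sigma^2\le2\sum_b\frac1{s_b}\sum_{a:\ r_a\le e^ts_b}r_a^2|\langle a|b\rangle|^2\le2e^t.$$

Let $\ell=\frac12\ln K\ge3$ and $t_j=2^j\ln\ell$. Let $J$ be the first index with $t_J\ge\ell$, so that $t_J<2\ell$. Put $\rho_0=\rho^{[t_0]}$ and $\rho_j=\rho^{[t_j]}-\rho^{[t_{j-1}]}$ for $1\le j\le J$. These matrices satisfy

$$\|\rho_j(x)\|_1\le2,\qquad\|\rho_j(x)\|_\sigma^2\le8e^{t_j},\qquad\mathbb E_p\|\rho_j(x)\|_1\le2\mu(t_{j-1})\quad(j\ge1).$$

Since $t\mu(t)\le2\int_{t/2}^t\mu$, inequality (6) yields

$$\sum_jt_j\,\mathbb E_p\|\rho_j(x)\|_1\le2\ln\ell+8(I+1),\qquad\mu(t_J)\le\frac{I+1}\ell.\tag{7}$$

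### B. Reduction to One Space of Polynomials

For each $j\le J$, draw $m_j=\lceil e^{3t_j}\rceil$ independent inputs $x_{j,i}\sim p$, and call the whole collection $\mathbf x$. Given a task $\tau$, draw independent signs $y_{j,i}$ with means $\nu^\tau(x_{j,i})/\Lambda$, and call their collection $\mathbf y$. Put $H_{j,i}=\rho_j(x_{j,i})/m_j$. By (5), (7) and the variance formula for a sample mean,

$$
\mathbb E\Big\|\sum_{j,i}y_{j,i}H_{j,i}-\frac{A^\tau_\theta}\Lambda\Big\|_1\le\mu(t_J)+4\sum_je^{-t_j}\le\frac{I+9}\ell.\tag{8}
$$

Apply Lemma III.1 with weights $w_{j,i}=5t_j$. The space $\mathcal V$ depends only on $K$, and

$$\dim\mathcal V\le e^\ell\prod_{j,i}(1+e^{-w_{j,i}})\le\exp\Big(\ell+2\sum_je^{-2t_j}\Big)\le e^{\ell+1}.$$

The lemma gives a polynomial $P_{\theta,\mathbf x}\in\mathcal V$. It satisfies $|P_{\theta,\mathbf x}|\le C\ell$, because $\|\rho_j(x)\|_1\le2$ and $J+1\le\sum_jt_j\le4\ell$. By (7) and (8), for every $\theta$ and every task,

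$$
\Big|\frac{\|A_\theta^\tau\|_1}\Lambda-\mathbb E[P_{\theta,\mathbf x}(\mathbf y)\mid\tau]\Big|\le C\,\frac{I+\ln\ell}\ell.\tag{9}
$$

### C. Uniform Convergence

Use the same $\mathbf x$ for all tasks. Conditionally on $\mathbf x$, the sign vectors $\mathbf y_1,\dots,\mathbf y_K$ of the random source tasks are i.i.d., with a law $\eta$ that does not depend on $\theta$. Expand each polynomial in an orthonormal basis of $\mathcal V$ in $L^2(\eta)$. The empirical mean of each basis function has variance at most $1/K$. The Cauchy–Schwarz inequality and $K=e^{2\ell}$ give

$$
\mathbb E\max_\theta\Big|\frac1K\sum_kP_{\theta,\mathbf x}(\mathbf y_k)-\mathbb E_\eta P_{\theta,\mathbf x}\Big|\le C\ell\sqrt{\frac{\dim\mathcal V}K}\le\frac C\ell .
$$

By Jensen's inequality, the bound remains valid when $\mathbf x$ and the signs are averaged inside the maximum, given the tasks. Combining it with (9) and (1) proves the theorem. ∎

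## Appendix D: Proofs of Theorem III.3 and Corollary III.1

For a fixed embedding, write $\tilde Y=\sigma^{-1/4}Y\sigma^{-1/4}$ on the support of $\sigma$. The pretty good measurement has elements $p(x')\sigma^{-1/2}\rho(x')\sigma^{-1/2}$. Its input $x\sim p$ and outcome $x'$ have the joint law

$$\pi_\theta(x,x')=p(x)p(x')\,\mathrm{Tr}[\tilde\rho(x)\tilde\rho(x')].$$

Both marginals equal $p$, and $D(\pi_\theta\Vert p\otimes p)\le I$ by Holevo's bound.

*Part (a).* Predict a random label with mean $\nu^\tau(x')$. The error of this classifier is

$$e^\tau_\theta=\mathbb E_{\pi_\theta}[f^\tau]=\tfrac12\big(1-\|\tilde A^\tau_\theta\|_2^2\big),\qquad f^\tau(x,x')=\tfrac12\big(1-\nu^\tau(x)\nu^\tau(x')\big)\in[0,1].$$

Hölder's inequality gives $\|A\|_1\le\|\tilde A\|_2$. Hence

$$\mathcal R^\tau_\theta\le e^\tau_\theta\le2\mathcal R^\tau_\theta(1-\mathcal R^\tau_\theta).$$

Put $Z=\mathbb E_\tau f^\tau-\frac1K\sum_kf^{\tau_k}$. By concavity of $2r(1-r)$, the bracket in (a) is at most $\mathbb E_{\pi_\theta}Z$. The Donsker–Varadhan formula and Hoeffding's lemma give

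$$\mathbb E\max_\theta\mathbb E_{\pi_\theta}Z\le\frac1\lambda\Big(I+\ln\mathbb E\,\mathbb E_{p\otimes p}e^{\lambda Z}\Big)\le\frac I\lambda+\frac\lambda{8K}.$$

Optimizing $\lambda$ proves (a).

*Part (b).* Measure each of the $n$ copies in this way. The outcomes $x'_1,\dots,x'_n$ form a classical embedding with MI at most $nI$. By Theorem III.1, it suffices to show that its risk on each task is at most $\mathcal R^\tau_\theta+\Lambda n^{-1/4}$.

Define $(TY)(x)=\mathrm{Tr}[Y\tilde\rho(x)]$, a map from Hermitian matrices to $L^2(p)$. Then $(TT^*h)(x)=\mathbb E[h(x')\mid x]$. Let $M=\mathrm{sign}(A^\tau_\theta)$ and $f(x)=\mathrm{Tr}[M\rho(x)]$. We have $f=TY$ for $Y=\sigma^{1/4}M\sigma^{1/4}$, and $\|Y\|_2\le1$.

Set $\lambda=n^{-1/2}$ and $h=(TT^*+\lambda)^{-1}f$. Then

$$f-TT^*h=\lambda h,\qquad\|h\|^2\le\sup_{s\ge0}\frac s{(s+\lambda)^2}=\frac1{4\lambda}.$$

The average $\frac1n\sum_ih(x_i')$ estimates $f(x)$ with mean square error at most $(\lambda^2+1/n)\|h\|^2\le n^{-1/2}$. Clip it to $[-1,1]$, which does not increase the error, and predict a label with that mean. Since $\mathbb E_p[\nu^\tau f]=\|A^\tau_\theta\|_1$ and $|\nu^\tau|\le\Lambda$, the claim follows. ∎

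*Corollary III.1.* Let $\hat A=\frac1N\sum_iy_i\rho_\theta(x_i)$ be formed from $N$ examples. As in [2], concavity and monotonicity of $\mathrm{Tr}\sqrt{\cdot}$ give

$$\mathbb E\|\hat A-A\|_1\le\mathrm{Tr}\sqrt{\mathbb E(\hat A-A)^2}\le\sqrt{B/N}.$$

Given the tasks, the mean of the empirical source risk thus lies between $\mathcal R^{\mathcal S}_\theta-\frac12\sqrt{B/N^{\mathcal S}}$ and $\mathcal R^{\mathcal S}_\theta$. Changing one example changes that risk by at most $1/(KN^{\mathcal S})$. By bounded differences, its largest downward deviation over $\Theta$ has mean at most $\sqrt{\ln|\Theta|/(2KN^{\mathcal S})}$.

These two terms bound $\mathbb E\mathcal R^{\mathcal S}_{\hat\theta}-\min_\theta\mathcal R^{\mathcal T}_\theta$. Passing to the target risk costs $G_K$. Finally, the empirical Helstrom measurement on the target task has excess risk at most $\|\hat A-A\|_1$. ∎

## Appendix E: Proofs of Lemmas IV.1 and IV.2

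*Lemma IV.1.* Keep the subsets of size $h=\lceil\sqrt{KL}\rceil$. Choose one of them, $\theta^*$, uniformly at random, and let the environment be uniform on $\theta^*$. Both minimum risks equal $r_0$.

Condition on the source tasks, and suppose that $K'$ of them are distinct. The target is one of them with probability at most $K/h$. Otherwise, by symmetry, it is uniform on the other $L-K'$ tasks and independent of $\hat\theta$. So the target lies in $\hat\theta$ with probability at most

$$\frac Kh+\frac{h-K'}h\cdot\frac h{L-K'}\le\frac Kh+\frac hL\le3\sqrt{K/L}.$$

The bound thus holds on average over $\theta^*$, and hence for some $\theta^*$. ∎

*Lemma IV.2.* Each $J_{j,s}$ is an isometry, so each state has entropy $\ln(d/|\Xi|)$. Averaging (3) gives $\sigma=\mathbb 1/(kd)$, which proves the formula for the MI. Averaging with the labels gives

$$A=\frac{O+O^\dagger}{2kd},\qquad O=\sum_j|j+1\rangle\langle j|\otimes V_jU_j.$$

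An eigenvector of $W$ with eigenvalue $w$, placed at $j=0$, generates a $k$-dimensional subspace on which the unitary $O$ has the $k$ distinct $k$-th roots of $w$ as eigenvalues. An eigenbasis of $W$ gives orthogonal subspaces of this kind that span the whole space.

Since $4$ divides $k$, the absolute real parts of these roots sum to $2\cot(\pi/k)$ for $w=1$, and to $2/\sin(\pi/k)$ for $w=-1$. Now use (1) and $1/\sin\phi-\cot\phi=\tan(\phi/2)$. ∎

## Appendix F: Proof of Theorem IV.1(b)–(d)

### A. Covariate Shift

Take the example of Sec. V with $\theta$ replaced by its complement. For task $t$, the labels are balanced, and the average state given label $y$ is $\sigma+yA$. This is proportional to $\mathbb 1+y(O+O^\dagger)/2$. The two states commute, so they define a classical channel with input $y$.

- If $t\in\theta$, the eigenvalues of $(O+O^\dagger)/2$ are $1,0,-1,0$ in equal proportions. The channel is equivalent to a binary erasure channel of capacity $0.5$ bits.
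- If $t\notin\theta$, they are $\pm1/\sqrt2$ in equal proportions. The channel is equivalent to a binary symmetric channel with crossover probability $r_*$, whose capacity is below $0.4$ bits.

We separate the two cases with a wiretap code. Use $v$ inputs, with reference distribution $p^{\otimes v}$, and embed them as $\bigotimes_i\rho_\theta(x_i)$. The MI is $v\ln(4L)$. Draw two codebooks, one for each class, each with $\lceil2^{0.45v}\rceil$ independent uniform words in $\{\pm1\}^v$.

The new task $t$ draws a uniform class and a uniform word $(y_1,\dots,y_v)$ from its codebook. It then draws each $x_i$ independently from $p$, conditioned on having label $y_i$ in the old task $t$. Its input distribution is at most $2^vp^{\otimes v}$. Its risk is the Bayes error for the class given $v$ outputs of the relevant channel.

Both channels attain capacity at the uniform input. Below capacity, a random codebook has expected decoding error $2^{-\Omega(v)}$ [21]. Above capacity, its output distribution has expected total variation distance $2^{-\Omega(v)}$ from the output of a uniform input [22]. Some pair of codebooks therefore gives both $r_0\le2^{-\Omega(v)}$ and $r_1\ge\frac12-2^{-\Omega(v)}$. This proves (b).

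### B. Pure States at Constant Accuracy

Fix an odd prime $b\ge1/\delta$. We first recall a construction of matching vectors [23], [24]. Index the tasks by $t\in\{1,\dots,m\}^m$, and let $\Delta(s,t)$ be the Hamming distance.

For $a\in\{2,b\}$, let $D_a$ be the least power of $a$ above $\sqrt m$. By Lucas' theorem, the indicator that $D_a$ divides $\Delta$ is congruent modulo $a$ to

$$\prod_{i\ge0:\ a^i<D_a}\Big(1-\tbinom{\Delta}{a^i}^{a-1}\Big).$$

This is an integer polynomial of degree less than $D_a\le b\sqrt m$ in the indicators of $s_i\ne t_i$. As a function of $t$, it is a linear combination of indicators of assignments to fewer than $b\sqrt m$ coordinates. There are at most $h=(m^2+1)^{\lceil b\sqrt m\rceil}$ such assignments.

The two divisibility indicators can thus be written as $\langle u_t,v_s\rangle$ over $\mathbb F_2^h$ and $\langle u'_t,v'_s\rangle$ over $\mathbb F_b^h$. Both equal $1$ when $s=t$. At least one vanishes when $s\ne t$, because $0<\Delta\le m<D_2D_b$.

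For a set $\theta$ of tasks, define $F_\theta:\mathbb F_2^h\to\mathbb F_b^h$ by

$$F_\theta(z)=\sum_{s\in\theta:\ \langle z,v_s\rangle=1}v'_s.$$

In the following difference only the term $s=t$ can survive, so

$$
\langle u'_t,F_\theta(z+u_t)-F_\theta(z)\rangle=\begin{cases}\pm1,&t\in\theta,\\0,&t\notin\theta.\end{cases}\tag{10}
$$

Use a ring with $k=4$, all $V_j=\mathbb 1$, $\Xi=\mathbb F_2^h\times\mathbb F_b^h$, and $\mathcal H=\mathbb C^\Xi$. Let $\chi(a)=(-1)^a$ for $a\in\{0,\dots,b-1\}$.

- For even $j$, use the Hadamard basis in the first factor and the standard basis in the second, with $g=(-1)^{\langle u_t,\xi_1\rangle}$. Then $U_j|z,z'\rangle=|z+u_t,z'\rangle$.
- For odd $j$, use the basis $|\xi_1,\xi_2-F_\theta(\xi_1)\rangle$, with $g=\chi(\langle u'_t,\xi_2\rangle)$. Then $U_j$ multiplies $|z,z'\rangle$ by $\chi(\langle u_t',z'+F_\theta(z)\rangle)$.

The tasks do not depend on $\theta$. By (10), $W=\mathbb 1$ for $t\notin\theta$. For $t\in\theta$, the matrix $W$ is diagonal with entries $\chi(a)\chi(a\pm1)$, where the sign depends only on $z$ and $a$ is uniform on $\mathbb F_b$ as $z'$ varies. Thus $\beta=1-1/b$.

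Lemma IV.2 gives $r_0\le r_*+\delta$ and $r_1=1/4$. The number of qubits satisfies $\ln q=O(\sqrt m\ln m)$, while $\ln L=m\ln m$. Taking the largest $m$ that fits in $q$ qubits proves (c).

### C. Pure States at Inverse-Polynomial Accuracy

Let $h\ge4$ be a power of two, let $\mathbb F$ be the field with $h^2$ elements, and let $E\subset\mathbb F$ have $h$ elements. Index the tasks by $t\in E^h$.

Let $f_\theta:\mathbb F^h\to\mathbb F$ be the polynomial of degree less than $h$ in each variable that equals the indicator of $\theta$ on $E^h$. Its total degree is less than $h^2-1$. The sum $\sum_{\lambda\ne0}\lambda^e$ equals $1$ for $e=0$ and vanishes for $0<e<h^2-1$. Hence

$$\sum_{\lambda\ne0}f_\theta(t+\lambda z)=f_\theta(t)\quad\text{for all }z\in\mathbb F^h.\tag{11}$$

Fix a generator $\omega$ of $\mathbb F^\times$ and an $\mathbb F_2$-linear map $\varphi:\mathbb F\to\mathbb F_2$ with $\varphi(1)=1$. On the space with basis $\{|z\rangle\}_{z\in\mathbb F^h}$, define

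$$T_t|z\rangle=|z+t\rangle,\qquad D_\theta|z\rangle=(-1)^{\varphi(f_\theta(z))}|z\rangle,\qquad M|z\rangle=|\omega z\rangle.$$

The translations are diagonal in the Hadamard basis, with eigenvalues $\pm1$. Use this basis in a ring with $k=2h^2$. For $j<k-2$, take $U_j=T_t$, with $V_j=D_\theta$ for even $j$ and $V_j=M$ for odd $j$. For the last two indices, take $U_j=V_j=\mathbb 1$. By (11),

$$W=(MT_tD_\theta T_t)^{h^2-1}=(-1)^{\varphi(f_\theta(t))}\mathbb 1.$$

The embedding uses $q=(2h+2)\log_2h+1\ge2h$ qubits and shatters $h^h\ge2^{q/3}$ tasks. By Lemma IV.2, $r_1-r_0\ge\pi/(2k^2)\ge6q^{-4}$. This proves (d). ∎

## Appendix G: Proof of Theorem IV.2

*Upper bounds.* The classical bound follows from (2) and Theorem III.1. For the quantum bound, take $K=\lceil e^{aI/\epsilon}\rceil$ with a constant $a\ge6$. Since $I\ge\ln(1/\epsilon)\ge1$, we have $\ln\ln K\le(3+\ln a)I$. Theorem III.2 then gives $G_K\le C\epsilon(4+\ln a)/a$, which is at most $\epsilon$ when $a$ is large.

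*Classical lower bound.* Let $m=\lfloor I/\ln2\rfloor$. The input consists of uniform signs $x_{i,j}$, for $i\le m$ and $j\in\{0,1\}$. The embedding $\theta\in\{0,1\}^m$ outputs $(x_{i,\theta_i})_{i\le m}$, and so has MI at most $I$.

Task $(i,j)$ has label $x_{i,j}$. Its risk is $0$ if $\theta_i=j$ and $1/2$ otherwise. Pre-training is therefore agnostic learning of all Boolean functions on $m$ points from $K$ examples, with the loss halved. This class has VC dimension $m$, so it requires $\Omega(m/\epsilon^2)$ examples for small $\epsilon$ [25, Ch. 5].

*Quantum lower bound.* Given $K$, choose a power of two $L$ with $36K\le L<72K$. Let

$$\gamma=\min\{1,\ I/\ln(4L)\}.$$

Take the embeddings of Theorem IV.1(a), and replace each state by a fixed orthogonal flag with probability $1-\gamma$. The MI becomes $\gamma\ln(4L)\le I$. The labels are balanced, so every $\|A^t_\theta\|_1$ is multiplied by $\gamma$. The $L$ tasks remain shattered, with $r_1-r_0=\gamma(\sqrt2-1)/4$.

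By Lemma IV.1, there is a subfamily on which every rule has, in some environment,

$$\Delta_K\ge\frac{\gamma(\sqrt2-1)}8\ge\frac1{20}\min\Big\{1,\ \frac I{\ln(288K)}\Big\}.$$

For $\epsilon<1/20$, this forces $K_{\rm Q}(I,\epsilon)\ge e^{I/(20\epsilon)}/288$. The factor $288$ is absorbed into the exponent when $\epsilon_0$ is small. ∎
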